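# The Limits of Deleting Atoms in Strong Equivalence Checking for ASP and LP^MLN

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Answer Set Programming (ASP) and its extension LP^MLN, a $k$-$m$-$n$ tuple asks whether $m$ ground rules can be replaced by $n$ others in the presence of $k$ common rules. Zhang, Zhang, Feng and Wang showed that deleting surplus copies of an atom does not change the answer, under strong equivalence in ASP or semi-strong equivalence in LP^MLN. This leaves at most $2(8^\ell-1)$ atoms, where $\ell=k+m+n$. In this paper, we determine how far the bound can be lowered by deletions that, like theirs, stay correct when new atoms are added to the rules. Let $m\ge\max(n,1)$ and $k+n\ge2$. Firstly, the optimal bound for ASP is $\Theta(m(k+n))$. Secondly, the optimal bound for LP^MLN is $2^{k+n}$ up to a factor polynomial in $\ell$. For $n=0$ and fixed $m$, it is $(2m+o(1))\binom{k}{\lfloor k/2\rfloor}$. The lower bounds for LP^MLN hold even if the tuple may be rewritten arbitrarily, with $k,m,n$ unchanged. Finally, we drop the requirement about new atoms. With the number of rules as parameter, strong equivalence in ASP has a polynomial kernel, whereas semi-strong equivalence in LP^MLN has none unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

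## 1. Introduction

Strong equivalence describes when one group of ASP rules can replace another in every program [3, 4]. Its counterpart for the stable models of LP^MLN programs is called semi-strong, or structural, equivalence [5, 6]. Lin and Chen [2] organized the study of such replacements into $k$-$m$-$n$ problems, which fix the number of rules and leave the number of atoms unbounded.

Zhang, Zhang, Feng and Wang [1] showed how to bound the atoms as well. They group atoms with identical occurrences into *independent sets*. Their S-DL transformation deletes an atom from an independent set of size at least three, and it preserves both equivalence and non-equivalence. A tuple of $\ell$ rules thus reduces to at most $2(8^\ell-1)$ atoms, which is the basis of their automatic search for equivalence conditions. Each of their transformations has the same preservation properties in ASP as in LP^MLN. They also show that deleting from smaller independent sets is unsound in general, and ask under which side conditions it becomes sound.

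In this paper, we ask how much any further transformation of this kind can achieve. The side condition of S-DL only requires certain atoms to be present, so a deletion stays correct whatever new atoms are added. We call two tuples *interchangeable* if no addition of new atoms distinguishes them. Our work has three parts. In the first two we assume $m\ge\max(n,1)$ and $k+n\ge 2$.

Firstly, we show that polynomial-time deletions reduce every ASP tuple to an interchangeable one with at most $4m(k+n)\le\ell^2$ atoms. This is optimal for deletions up to a constant factor.

Secondly, we show that LP^MLN behaves very differently. For fixed $m$, we construct semi-strongly equivalent $k$-$m$-$0$ tuples with $(2m-o(1))\binom{k}{\lfloor k/2\rfloor}$ atoms that are interchangeable with no tuple having fewer atoms. A polynomial-time deletion procedure matches this number asymptotically. For general $k,m,n$, we determine the optimal bound up to a polynomial factor.

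Finally, we consider all polynomial-time transformations that preserve equivalence and non-equivalence. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, none of them reduces LP^MLN tuples to size polynomial in $\ell$.

## 2. Preliminaries

In this section, we fix the notation and recall the characterizations of the two equivalences.

### 2.1. Syntax

A rule $r$ has the form
$$h(r)\leftarrow pb(r),\ \mathit{not}\ nb(r),\tag{1}$$
where the disjunctive head $h(r)$, the positive body $pb(r)$ and the negative body $nb(r)$ are finite, possibly empty, sets of ground atoms. Weights do not affect semi-strong equivalence, so we omit them. We write $at(\cdot)$ for the atoms of a rule or a collection of rules. We put $h^\circ(r)=h(r)\setminus nb(r)$ and $[j]=\{1,\dots,j\}$. A rule is *trivial* if $pb(r)$ meets $h(r)\cup nb(r)$.

A *$k$-$m$-$n$ tuple* $T=\langle K,M,N\rangle$ consists of lists of $k$, $m$ and $n$ rules. As in [1], rules may repeat, and we identify them by position. We use two operations.

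- The *restriction* $T|U$ deletes all occurrences of atoms outside $U$.
- If $E$ is a $k$-$m$-$n$ tuple with $at(E)\cap at(T)=\emptyset$, then $T+E$ takes the unions of corresponding heads, positive bodies and negative bodies.

### 2.2. Semantics

An HT-interpretation is a pair $I=(X,Y)$ of sets of atoms with $X\subseteq Y$. An atom has *state* $0$ if it is outside $Y$, state $1$ if it is in $Y\setminus X$, and state $2$ if it is in $X$. An atom *blocks* $r$ if

- it is in $pb(r)$ and has state $0$ or $1$; or
- it is in $nb(r)$ and has state $1$ or $2$; or
- it is in $h(r)$ and has state $2$.

The interpretation blocks $r$ if some atom does. Thus $(Y,Y)$ blocks $r$ iff $Y$ satisfies $r$ classically, and $(X,Y)$ blocks $r$ iff $X$ satisfies the reduct $\{r\}^Y$.

In ASP, $I$ satisfies $r$ iff both $(X,Y)$ and $(Y,Y)$ block $r$. In LP^MLN, $I$ also satisfies every rule that $Y$ falsifies [5, Definition 6]. Hence, *in LP^MLN, $I$ violates $r$ iff $r$ is unblocked and has a head atom in state $1$.* Trivial rules are always satisfied in both semantics.

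### 2.3. Strong Equivalences

Two ASP programs are strongly equivalent iff they have the same HT-models [3, 4]. Two LP^MLN programs are semi-strongly equivalent iff they have the same HT-models in the LP^MLN sense [5, 6]. In either semantics, we say that $T$ is *SE* if $K\cup M$ and $K\cup N$ have the same HT-models.

A *counterexample to $(P,t)$* is an HT-interpretation that satisfies the rules $P$ and violates the rule $t$. The rules of $M\cup N$ are the *targets*. The *premises* $P_t$ of a target are $K\cup N$ if $t\in M$, and $K\cup M$ if $t\in N$. Then $T$ is SE iff no pair $(P_t,t)$ has a counterexample.

## 3. Interchangeable Tuples and Atom Deletions

In this section, we firstly define the quantities to be bounded. Secondly, we prove three lemmas that serve both semantics.

### 3.1. Interchangeable Tuples

**Definition 1 (Interchangeability).** Two $k$-$m$-$n$ tuples $T$ and $T'$ are *interchangeable*, written $T\sim T'$, if for every $k$-$m$-$n$ tuple $E$ sharing no atom with either, $T+E$ is SE iff $T'+E$ is SE.

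This is an equivalence relation, and renaming atoms does not change the class of a tuple. Taking $E$ without atoms shows that $T$ is SE iff $T'$ is.

**Definition 2 (Deletion and Replacement Numbers).** The number $del(k,m,n)$ is the least $d$ such that every $k$-$m$-$n$ tuple is interchangeable with a restriction of itself having at most $d$ atoms. The number $rep(k,m,n)$ is defined likewise, with arbitrary $k$-$m$-$n$ tuples in place of restrictions. The subscripts $a$ and $s$ indicate ASP and LP^MLN.

An independent set of size at least three retains this property in $T+E$. The S-DL theorem of [1] therefore gives
$$rep(k,m,n)\le del(k,m,n)\le 2(8^\ell-1)\tag{2}$$
in both semantics. More generally, suppose a transformation preserves SE and non-SE, and its side condition persists when new atoms are added. Then it produces interchangeable tuples, so a lower bound on $rep$ applies to every sequence of such transformations.

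Since $M$ and $N$ are symmetric, we assume $m\ge n$. We write
$$\ell=k+m+n,\qquad p=k+n,\qquad \beta(k)=\binom{k}{\lfloor k/2\rfloor}.$$
Table 1 summarizes the results.

**Table 1.** Bounds for $m\ge\max(n,1)$ and $p\ge2$.

| Quantity | Lower bound | Upper bound |
|---|---|---|
| $del_a(k,m,n)$ | $mp/6$ | $4mp$ |
| $rep_s$ and $del_s$, for $n=0$ and fixed $m$ | $(2m-o(1))\beta(k)$ | $(2m+o(1))\beta(k)$ |
| $rep_s$ and $del_s$, in general | $2^p/(6\ell^2)$ | $3\ell^2\,2^p$ |

**Example 1.** Let $q\ge1$, and let $\mathcal H$ be a family of $\lceil q/2\rceil$-element subsets of $[q]$. The $q$-$1$-$0$ tuple $T_{\mathcal H}$ consists of the disjunctive facts
$$r_i:\ \bigvee_{H\in\mathcal H,\ i\in H}a_H\quad(i\in[q]),\qquad\qquad t:\ \bigvee_{H\in\mathcal H}a_H .$$
For $D\subseteq[q]$, let $E_D$ put one new atom in the negative bodies of the rules $r_i$ with $i\in D$.

In LP^MLN, violating $t$ means that no $a_H$ has state $2$ and some $a_H$ has state $1$. Each $r_i$ with $i\in H$ must then be blocked, and only the new atom can block it. Hence, when $|D|=\lceil q/2\rceil$, the tuple $T_{\mathcal H}+E_D$ is non-SE iff $D\in\mathcal H$. The $2^{\beta(q)}$ tuples $T_{\mathcal H}$ are therefore pairwise non-interchangeable.

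### 3.2. Properties of Deletions

The first lemma is a form of the SE-preserving property of deletion observed in [1].

**Lemma 1.** Let $t$ be a non-trivial rule of a tuple $G$, and let $P$ be a set of rules of $G$. In either semantics, if $(P,t)$ has a counterexample in $G|U$, then it has one in $G$.

*Proof.* Give each deleted atom state $2$ if it is in $pb(t)$, and state $0$ otherwise. Since $t$ is non-trivial, these atoms block $t$ neither in $(X,Y)$ nor in $(Y,Y)$. So $t$ remains violated. An atom in state $0$ or $2$ blocks a rule in $(X,Y)$ iff it does so in $(Y,Y)$. Hence each rule of $P$ is either unaffected or now blocked in both, and it remains satisfied. ∎

Call $U\subseteq at(T)$ *sufficient for $(P,t)$* if the following holds for all $U'\supseteq U$ and all $E$: the pair has a counterexample in $T+E$ iff it has one in $T|U'+E$. We use three observations.

- If $U$ contains a sufficient set for every $(P_t,t)$, then $T|U\sim T$.
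- If $t$ is trivial in $T$, one atom witnessing this is sufficient.
- If $t$ is non-trivial in $T$, it is enough to turn each counterexample in $T+E$ into one in $T|U+E$. The remaining implications follow from Lemma 1, because a violated rule is non-trivial in $E$.

**Lemma 2.** Given a finite bipartite graph with sides $\mathcal A$ and $C$, one can find in polynomial time disjoint sets $U_0,U_1\subseteq\mathcal A$ and a partition $C=C_0\cup C_1$ such that

- $|U_0|+|U_1|\le|C|$;
- every neighbour of $C_0$ lies in $U_0$; and
- there is a perfect matching between $C_1$ and $U_1$.

*Proof.* Take a maximum matching and a minimum vertex cover $U_0\cup C_1$, where $U_0\subseteq\mathcal A$ and $C_1\subseteq C$. By König's theorem, the cover consists of exactly one end of each matching edge. Let $U_1$ be the set of partners of $C_1$. ∎

**Lemma 3.** Suppose $1\le m'\le m$ and $1\le k'\le k+\min(n,m-m')$. There is a map $\phi$ from $k'$-$m'$-$0$ tuples to $k$-$m$-$n$ tuples that keeps the set of atoms and commutes with restriction and $+$. Moreover, $\phi(T)$ is SE iff $T$ is.

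*Proof.* Put the $m'$ targets in $M$, and put as many premises as fit in $K$. Put each remaining premise in both $M$ and $N$. Fill the unused positions with copies of the first premise. As sets of rules, the two programs being compared are unchanged. ∎

In particular, $\phi(T)\sim\phi(T')$ implies $T\sim T'$.

## 4. Deleting Atoms in ASP

In this section, we give a deletion procedure for ASP and then an example showing that it is optimal up to a constant factor.

For a non-trivial rule $t$, call a state of an atom *allowed* if the atom does not block $t$ in that state. The allowed states are:

- $2$ for atoms in $pb(t)$;
- $0$ for atoms in $nb(t)$;
- $0$ and $1$ for atoms in $h^\circ(t)$; and
- all three for atoms outside $t$.

**Lemma 4.** In ASP, if $t$ is non-trivial, a set of at most $2|P|$ atoms sufficient for $(P,t)$ can be found in polynomial time.

*Proof.* For each $r\in P$, let $C$ contain the two conditions "$(X,Y)$ blocks $r$" and "$(Y,Y)$ blocks $r$". Join an atom of $T$ to a condition if that atom alone fulfils it in some allowed state. Apply Lemma 2 and put $U=U_0\cup U_1$.

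Consider a counterexample $(X,Y)$ in $T+E$. We may assume that it does not block $t$, since otherwise $(Y,Y)$ is a counterexample that does not. All its states are then allowed.

Drop the atoms of $T$ outside $U$, and give each atom of $U_1$ an allowed state fulfilling its partner. This fulfils $C_1$. Each condition in $C_0$ was fulfilled by an atom of $U_0\cup at(E)$, and these atoms are unchanged. Since $t$ is still unblocked, we have a counterexample in $T|U+E$. ∎

**Example 2.** Take atoms $a_{ij}$ for $i\in[k']$ and $j\in[m']$. Consider the $k'$-$m'$-$0$ tuple $T$ with premises and targets
$$r_i:\ a_{i1}\vee\dots\vee a_{im'},\qquad t_j:\ \leftarrow \mathit{not}\ \{a_{ij'}\mid i\in[k'],\ j'\ne j\}.$$
Let $E_j$ use one new atom to make all targets except $t_j$ trivial. Then $T+E_j$ is non-SE, as witnessed by $X=Y=\{a_{1j},\dots,a_{k'j}\}$.

Suppose $a_{ij}\notin U$. In $T|U+E_j$, every interpretation violating $t_j$ also violates $r_i$, so this tuple is SE. Hence no proper restriction of $T$ is interchangeable with $T$.

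Combining the lemma and the example gives the result for ASP.

**Theorem 1.** For $m\ge\max(n,1)$ and $p\ge2$,
$$mp/6\ \le\ del_a(k,m,n)\ \le\ 4mp .$$
A restriction meeting the upper bound can be found in polynomial time.

*Proof.* Take the union of sufficient sets for all targets. By Lemma 4, it has at most $2m(k+n)+2n(k+m)\le4mp$ atoms.

For the lower bound, apply Lemma 3 to Example 2 with $k'=k+\lfloor n/2\rfloor\ge p/3$ and $m'=m-\lfloor n/2\rfloor\ge m/2$. ∎

## 5. Deleting Atoms in LP^MLN

The proof of Lemma 4 uses the fact that ASP rules are satisfied by finding blocking atoms. An LP^MLN rule is also satisfied when *all* its head atoms avoid state $1$, and this changes the answer. In this section, we firstly construct tuples that cannot be shortened. Secondly, we give a matching deletion procedure. Thirdly, we treat general $k$-$m$-$n$ problems.

### 5.1. Tuples That Cannot Be Shortened

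Example 1 uses subsets of one size. With default negation, we can combine subsets of many sizes.

**Definition 3 (Staircase Tuples).** For $c\in[m]$ and $j\in[k+1]$, put
$$s(c,j)=\lfloor k/2\rfloor+c+(k+1-j).$$
The *staircase tuple* $T_{k,m}$ has premises $r_1,\dots,r_k$ and targets $t_1,\dots,t_m$. It has an atom $a_{c,j,H}$ for each $c$, $j$ and $H\subseteq[j-1]$ with $|H|=s(c,j)$. This atom occurs exactly

- in $h(r_i)$ for $i\in H$, and in $nb(r_j)$ if $j\le k$; and
- in $h(t_c)$, and in $nb(t_{c'})$ for every $c'\ne c$.

Put $d=k+1-j$. For fixed $c$ and $d$, the number of choices of $H$ is
$$\binom{k-d}{\lfloor k/2\rfloor+c+d}=(2^{-d}+o(1))\,\beta(k).$$
Sum over $c$ and over an arbitrarily long fixed range $d=0,1,\dots,d_0$. For fixed $m$, this gives
$$|at(T_{k,m})|\ge(2m-o(1))\,\beta(k).\tag{3}$$

We now identify information that interchangeable tuples must share. Let $G$ be any $k$-$m$-$0$ tuple, with its rules named as above. An interpretation $I$ over $at(G)$ is a *$(c,j)$-witness* if it does not block $t_c$ and

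- it blocks $r_j$, when $j\le k$; or
- it violates $t_c$, when $j=k+1$.

Let $v(I)$ be the set of indices of the premises violated by $I$. A $(c,j)$-witness always has $j\notin v(I)$.

**Lemma 5.** For all $c$, $j$ and $D\subseteq[k]\setminus\{j\}$, there is a tuple $E$ with one new atom that has the following property. For every SE tuple $G$, the tuple $G+E$ is non-SE iff $G$ has a $(c,j)$-witness $I$ with $v(I)\subseteq D$.

*Proof.* Put the new atom $e$ in $nb(r_i)$ for $i\in D$ and in $nb(t_{c'})$ for $c'\ne c$. If $j\le k$, also put it in $h(r_j)$ and $h(t_c)$.

A counterexample with $e$ in state $0$ would be a counterexample in $G$. So $e$ must have a positive state. It then blocks the rules indexed by $D$ and all targets except $t_c$.

**Case 1.** If $j=k+1$, the atom $e$ has no other effect. The atoms of $G$ must violate $t_c$ and satisfy the premises outside $D$.

**Case 2.** If $j\le k$, then $e$ must have state $1$, since state $2$ blocks $t_c$. Now $t_c$ is violated iff the atoms of $G$ do not block it, and $r_j$ is satisfied iff they block it. The premises outside $D\cup\{j\}$ must be satisfied in $G$.

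In both cases, the requirements say exactly that the atoms of $G$ form the stated witness. ∎

**Lemma 6.** The tuple $T_{k,m}$ is SE, and every tuple interchangeable with it has at least $|at(T_{k,m})|$ atoms.

*Proof.* We first show that $T_{k,m}$ has two properties.

- **(I)** Every $(c,j)$-witness $I$ satisfies $|v(I)\cap[j-1]|\ge s(c,j)$.
- **(II)** For every $H\subseteq[j-1]$ of size $s(c,j)$, there is a $(c,j)$-witness $I$ with $v(I)\subseteq H$.

For (II), take $(\emptyset,\{a_{c,j,H}\})$.

For (I), a witness does not block $t_c$. So $X=\emptyset$, and $Y$ contains only atoms with first index $c$. Premises can then be blocked only through negative bodies. The set $Y$ is non-empty, and if $j\le k$ it contains an atom with second index $j$. Choose $a_{c,i,H}\in Y$ with $i$ least, so that $i\le j$. The rules $r_1,\dots,r_{i-1}$ are unblocked. Hence $H\subseteq v(I)\cap[j-1]$, and $|H|=s(c,i)\ge s(c,j)$.

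Property (I) with $j=k+1$ shows that $T_{k,m}$ is SE.

Now let $T'\sim T_{k,m}$. Then $T'$ is SE, and by Lemma 5 it inherits (I) and (II). From here on, all rules are those of $T'$. Fix $(c,j,H)$ as in Definition 3, and take a witness $I=(X,Y)$ from (II).

The interpretation $I$ blocks no $r_i$ with $i<j$. Otherwise it would be a $(c,i)$-witness with $|v(I)|\le s(c,j)<s(c,i)$, contrary to (I).

Next we choose an atom $b\in Y\setminus X$. If $j=k+1$, choose it in $h(t_c)$, which is possible because $t_c$ is violated. If $j\le k$, note that $(X,X)$ does not block $t_c$ and violates no rule. By (I), it does not block $r_j$. Since $I$ does block $r_j$, we can choose $b\in nb(r_j)$.

In both cases, $J=(X,X\cup\{b\})$ is a $(c,j)$-witness. For $i<j$, the rule $r_i$ is unblocked in $I$ and hence in $J$. In particular, $b\notin nb(r_i)$. Moreover, $J$ violates $r_i$ iff $b\in h(r_i)$, and in that case $I$ violates it too. Therefore
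$$v(J)\cap[j-1]=\{i<j\mid b\in h(r_i)\}\subseteq H,$$
and (I) forces equality.

We can now recover $(c,j,H)$ from $b$. The index $j$ is the least one with $b\in nb(r_j)$, or $k+1$ if there is none. The last equality gives $H$, and $|H|=s(c,j)$ gives $c$. Distinct triples thus yield distinct atoms of $T'$. ∎

### 5.2. A Matching Deletion Procedure

Fix a rule $t$, a set $L$ of other rules, and a set $A\subseteq h^\circ(t)$. For $a\in A$, define the disjoint sets
$$hd(a)=\{r\in L\mid a\in h^\circ(r)\},\qquad ng(a)=\{r\in L\mid a\in nb(r)\}\cup\{t\}.$$
Extend $hd$ and $ng$ to subsets of $A$ by taking unions.

**Definition 4 (Domination).** A set $S'\subseteq A$ *dominates* $S\subseteq A$ if
$$ng(S)\subseteq ng(S')\quad\text{and}\quad hd(S')\subseteq hd(S)\cup ng(S').$$
A set $A'\subseteq A$ *represents* $A$ if every subset of $A$ is dominated by a subset of $A'$.

It follows directly from the two inclusions that domination is reflexive, transitive and compatible with unions.

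**Lemma 7.** Let $t$ be a non-trivial rule of $T$, and let $P$ be a set of other rules of $T$. In polynomial time one can find $L\subseteq P$, $A\subseteq h^\circ(t)$ and a set $V$ of at most $|P|$ atoms such that

- **(a)** $at(L)\subseteq at(t)\cup V$, and no atom of $A$ occurs in a positive body of $L$;
- **(b)** if $(P,t)$ has no counterexample in $T$, then $h^\circ(t)\subseteq at(L)$; and
- **(c)** if $A'$ represents $A$, then $V\cup A'$ is sufficient for $(P,t)$.

*Proof.* Join an atom of $T$ to $r\in P$ if it blocks $r$ in an allowed state belonging to $\{0,2\}$. Apply Lemma 2 with $C=P$, and put
$$L=C_0,\qquad V=U_0\cup U_1,\qquad A=h^\circ(t)\setminus U_0 .$$
An atom outside $t$ is joined to every rule containing it. An atom of $h^\circ(t)$ is joined to exactly the rules having it in the positive body. Hence $at(L)\subseteq at(t)\cup U_0$, and (a) follows.

Any interpretation that does not block $t$ can be *repaired* as follows. Give each atom of $U_1\setminus at(t)$ a state in which it blocks its partner. These atoms occur neither in $t$ nor in $L$. The atoms of $U_1\cap at(t)$ already block their partners in every allowed state. Thus, after the repair, atoms of $V$ block all of $P\setminus L$, while $t$ and $L$ are unaffected.

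For (b), suppose $a\in h^\circ(t)\setminus at(L)$. The interpretation $(pb(t),pb(t)\cup\{a\})$ violates $t$. It satisfies $L$, because no atom of $L$ has state $1$. Repairing it gives a counterexample.

For (c), let $I$ be a counterexample in $T+E$. Let $S$ be the set of atoms of $A$ in state $1$, and let $S'\subseteq A'$ dominate $S$. Define $J$ on the atoms of $T|(V\cup A')+E$. A remaining atom of $A$ gets state $1$ if it is in $S'$, and state $0$ otherwise. All other remaining atoms keep their states.

An atom of $T$ outside $U_0\cup A$ that occurs in $L$ or $t$ belongs to $pb(t)\cup nb(t)$. It has an allowed state in $\{0,2\}$, so it blocks neither $t$ nor any rule of $L$. Hence only the atoms of $A$ and the unchanged atoms of $U_0\cup at(E)$ matter for $L$ and $t$.

The rule $t$ remains unblocked. It also retains a head atom in state $1$, because $S\ne\emptyset$ implies $t\in ng(S')$ and thus $S'\ne\emptyset$. So $J$ violates $t$. Now let $r\in L$.

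**Case 1.** If $I$ blocks $r$, then either an unchanged atom blocks it or $r\in ng(S)\subseteq ng(S')$. So $J$ blocks $r$.

**Case 2.** Otherwise, $r$ has no head atom in state $1$ under $I$, so $r\notin hd(S)$. If it has such an atom under $J$, that atom is in $S'$. Then $r\in hd(S')\cup ng(S')$, and domination gives $r\in ng(S')$. So $J$ blocks $r$.

Thus $J$ satisfies $L$, and repairing it gives the required counterexample. ∎

We find a representing set by *pruning*. Start with $A'=A$. For $a\in A'$, let $S_a$ be the largest $S\subseteq A'$ satisfying
$$hd(S)\subseteq hd(a)\cup ng(S).$$
This condition is closed under unions, so $S_a$ exists and contains $a$. It is computed from $A'$ by repeatedly removing an atom that breaks the inclusion. With $D_a=hd(a)\cup ng(S_a)$, maximality gives
$$S_a=\{b\in A'\mid hd(b)\subseteq D_a\}.\tag{4}$$

If $ng(a)\subseteq ng(S_a\setminus\{a\})$, then $S_a\setminus\{a\}$ dominates $\{a\}$. In this case, remove $a$ from $A'$ and recompute the sets. The process ends in polynomial time with a set $A'$ that represents $A$. For each remaining $a$, we can choose
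$$q_a\in ng(a)\setminus ng(S_a\setminus\{a\}).\tag{5}$$

**Lemma 8.** Suppose $L\cup\{t\}$ is contained in a set of size $g$. After pruning, $|A'|\le2^g$, and $|A'|\le(2+o(1))\beta(g-1)$ as $g\to\infty$.

*Proof.* Put $F_a=hd(a)\cup ng(S_a\setminus\{a\})$, so that $q_a\notin F_a$. If $b\ne a$ and $F_b\subseteq F_a$, then $hd(b)\subseteq D_a$, and (4) gives $b\in S_a$. Hence
$$b\ne a\ \text{ and }\ F_b\subseteq F_a\quad\text{imply}\quad q_b\in F_a.\tag{6}$$
In particular, the sets $F_a$ are distinct, which proves the first bound.

For large $g$, put $u=\lceil g/2+g^{2/3}\rceil<g$. By Hoeffding's inequality, the number of sets of size greater than $u$ is at most $2^g\exp(-2g^{1/3})=o(\beta(g-1))$.

Order the $g$ elements uniformly at random. For each $a$ with $d=|F_a|\le u$, consider the event that the first $d$ elements form $F_a$ and $q_a$ is not among the first $u$. By (6), these events are pairwise disjoint. Each has probability
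$$\binom gd^{-1}\frac{g-u}{g-d}=\frac{g-u}{g\binom{g-1}{d}}\ \ge\ \frac{g-u}{g\,\beta(g-1)} .$$
Their number is therefore at most $\frac{g}{g-u}\beta(g-1)=(2+o(1))\beta(g-1)$. ∎

Combining Lemmas 6–8 determines the leading constant.

**Theorem 2.** For every fixed $m\ge1$, both $rep_s(k,m,0)$ and $del_s(k,m,0)$ equal
$$(2m+o(1))\binom{k}{\lfloor k/2\rfloor}\qquad(k\to\infty).$$
A restriction meeting this bound can be found in time polynomial in the size of the tuple.

*Proof.* The lower bound follows from (3) and Lemma 6. By Lemmas 7 and 8 with $g=k+1$, each target has a sufficient set of at most $k+(2+o(1))\beta(k)$ atoms. Take the union of these $m$ sets. ∎

### 5.3. General $k$-$m$-$n$ Problems

A target in $N$ has $k+m$ premises, so Lemma 8 alone gives a bound exponential in the size of the larger program. The next theorem shows that the smaller program determines the exponent.

**Theorem 3.** For $m\ge\max(n,1)$ and $p=k+n\ge2$,
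$$\frac{2^p}{6\ell^2}\ \le\ rep_s(k,m,n)\ \le\ del_s(k,m,n)\ \le\ 3\ell^2\,2^p .$$

*Proof.* **Lower bound.** Apply Lemma 3 to Example 1 with $k'=q=p-1$ and $m'=1$. This gives $2^{\beta(p-1)}$ pairwise non-interchangeable tuples. Up to renaming, at most $8^{\ell d}$ tuples have at most $d$ atoms. Hence
$$3\ell\cdot rep_s(k,m,n)\ge\beta(p-1)\ge2^{p-1}/p,$$
and the bound follows from $p\le\ell$.

**Targets in $M$.** By Lemmas 7 and 8, each $r\in M$ has a sufficient set of at most $p+2^{p+1}\le3\cdot2^p$ atoms. Keep these sets. For non-trivial $r$, let $L_r\subseteq K\cup N$ and $V_r$ be the sets from Lemma 7. The union $V^*$ of the sets $V_r$ is among the atoms kept.

Let $P'$ consist of $K$ and those $r\in M$ that are non-trivial and have no counterexample in $T$. For $r\in K$, put $L_r=\{r\}$. Parts (a) and (b) of Lemma 7 give
$$h^\circ(r)\subseteq at(L_r)\subseteq at(r)\cup V^*\qquad(r\in P').\tag{7}$$

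**Targets in $N$.** For each $t\in N$, we keep a set sufficient for $(P',t)$. One atom suffices if $t$ is trivial. Otherwise, obtain $L,A,V$ from Lemma 7 and prune $A\setminus V^*$ to a set $A'$. Then $A'\cup(A\cap V^*)$ represents $A$, so we only need to keep $V\cup A'$ in addition.

For $a\in A'$, put $R_a=\bigcup_{r\in L\setminus D_a}L_r$. We claim that
$$S_a=A'\setminus at(R_a).$$
If $b\in S_a$, then $hd(b)\cup ng(b)\subseteq D_a$. By Lemma 7(a), $b$ then occurs in no rule of $L\setminus D_a$. Since $b\notin V^*$, (7) gives $b\notin at(R_a)$. Conversely, let $b\in A'\setminus S_a$. By (4), $b\in h^\circ(r)$ for some $r\in L\setminus D_a$, so (7) gives $b\in at(R_a)$. This proves the claim.

Since $R_a\subseteq K\cup N$, there are at most $2^p$ different sets $S_a$. By (5), the pair $(S_a,q_a)$ determines $a$. There are at most $k+m+1\le\ell$ choices for $q_a$, so $|A'|\le\ell\,2^p$ and $|V\cup A'|\le2\ell\,2^p$. The set $U$ of all atoms kept thus satisfies
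$$|U|\le(3m+2n\ell)2^p\le3\ell^2\,2^p .$$

**Interchangeability.** Fix $E$. A target in $M$ has a counterexample in $T+E$ iff it has one in $T|U+E$. If some target in $M$ has one, neither tuple is SE.

Otherwise, every rule of $M\setminus P'$ is trivial in both tuples. Indeed, a rule that is trivial in $T$ keeps its witnessing atom. A rule that has a counterexample in $T$ must, by Lemma 1, be trivial in $E$. So $P'$ and $K\cup M$ have the same models in each tuple. Since $U$ is sufficient for every $(P',t)$ with $t\in N$, the tuple $T+E$ is SE iff $T|U+E$ is. ∎

## 6. Arbitrary Polynomial-Time Transformations

In this section, we drop interchangeability and allow any efficient transformation that preserves the answer. A *polynomial compression* is a polynomial-time map from tuples with $\ell$ rules to strings of length polynomial in $\ell$, such that a tuple is SE iff its image lies in some fixed language. It is a *polynomial kernel* if the image is itself a tuple that is SE iff the input is.

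We use the following theorem of Fortnow and Santhanam [7], in the manner of [8]. Suppose a polynomial-time algorithm maps every list of 3-CNF formulas, each of length at most $s$, to a string of length polynomial in $s$. Suppose also that the string lies in a fixed language iff some formula of the list is satisfiable. Then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

**Theorem 4.** Strong equivalence of ASP tuples has a polynomial kernel with at most $2\ell^2$ atoms. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, semi-strong equivalence of LP^MLN tuples has no polynomial compression, even for $k$-$1$-$0$ tuples without default negation.

*Proof.* The first statement follows from Lemma 4, which holds for all $k,m,n$.

For the second, take 3-CNF formulas $\varphi_1,\dots,\varphi_z$ of length at most $s$. Rename the variables of each so that they are among $x_1,\dots,x_s$. Let $C_1,\dots,C_k$ be the distinct clauses that occur. Then $k\le(2s+1)^3$, regardless of $z$.

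Introduce atoms $a_1,\dots,a_z$ and the target $t:\ a_1\vee\dots\vee a_z$. The positive body of the premise $r_i$ consists of the negated variables of $C_i$. Its head consists of the unnegated variables of $C_i$ and all $a_y$ with $C_i\in\varphi_y$.

Suppose $X\subseteq\{x_1,\dots,x_s\}$ satisfies $\varphi_y$. Then $(X,X\cup\{a_y\})$ violates $t$ and blocks every premise containing $a_y$. The other premises have no atom in state $1$, so this is a counterexample.

Conversely, a counterexample $(X,Y)$ gives state $1$ to some $a_y$ and state $2$ to none of $a_1,\dots,a_z$. Every $r_i$ with $C_i\in\varphi_y$ must then be blocked by a variable. This means that $X$ satisfies $\varphi_y$.

The tuple is therefore non-SE iff some $\varphi_y$ is satisfiable. Composing this construction with a polynomial compression yields the algorithm in the theorem of [7]. ∎

**Corollary 1.** Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no polynomial-time translation preserving SE and non-SE maps LP^MLN tuples with $\ell$ rules to ASP tuples with $\ell^{O(1)}$ rules of the form (1). This holds however many atoms the translation uses.

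*Proof.* Such a translation, followed by the kernel for ASP, would be a polynomial compression. ∎

Long heads are essential to the lower bounds for LP^MLN. If every target has at most $d$ head atoms, Lemma 7 with $A'=A$ gives an interchangeable restriction with at most $\ell(\ell+d)$ atoms.

## 7. Comparison with Earlier Approaches

Firstly, the closest result is the bound (2) of Zhang et al. [1]. Theorem 1 lowers it from exponential to quadratic for ASP. Theorems 2 and 3 lower it for LP^MLN and show that it must stay exponential. We know of no earlier lower bound for these reductions. The authors of [1] also remark that conditions for LP^MLN are not easily obtained from those for ASP. Corollary 1 identifies an obstacle to obtaining them by translation.

Secondly, Lin and Chen [2, proof of Theorem 3] show that a non-SE ASP tuple has a non-SE restriction with at most $2(k+m)$ atoms. Their restriction is chosen after a counterexample is known, and it need not be interchangeable with the tuple. Ours is found without deciding equivalence, and Example 2 shows that interchangeable restrictions admit no bound linear in $\ell$. Hecher and Kiesel [9] study kernels for a different ASP problem, the existence of stable models, under graph parameters.

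Finally, several of our tools come from other areas.

- Interchangeability adapts the equivalence under all extensions used in graph kernelization [10].
- Lemma 2 is the standard crown decomposition [11]. Its use here follows matching arguments for propositional clauses [12, 13].
- Pruning, and the recovery of atoms in Lemma 6, parallel the critical circuits of antimatroids [14] and their computation from Horn rules [15].
- Lemma 8 applies Lubell's chain argument [16]. A closely related count arises for independent functional dependencies [17], and we claim no novelty for this estimate on its own.

## 8. Conclusion

In this paper, we have bounded the power of transformations that stay correct when new atoms are added. For $m\ge\max(n,1)$ and $k+n\ge2$, optimal deletions leave $\Theta(m(k+n))$ atoms in the worst case in ASP. In LP^MLN they leave $2^{k+n}$ atoms up to a polynomial factor, and we have determined the asymptotic value for $n=0$ and fixed $m$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, a superpolynomial gap between the two semantics persists for all polynomial-time transformations.

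Two questions remain open. Our lower bound for ASP concerns deletions, and $rep_a$ may be asymptotically smaller than $del_a$. For LP^MLN, the polynomial factor in Theorem 3 is not determined.
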